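# A Sharper Intrinsic-Dimension Helly Theorem and Core Sets Within One of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract** A data record with $\Delta$ missing entries is a $\Delta$-dimensional flat, and the spread of a family $\mathcal L$ of such records is measured by the least radius $r(\mathcal L)$ of a ball meeting all of them. Gao, Langberg and Schulman proved that every finite family of convex sets of dimension at most $\Delta$ in a Hilbert space contains $\Delta+2$ sets that determine $r(\mathcal L)$ within a factor $2$, and $O(\Delta^4/\varepsilon)$ sets that determine it within a factor $1+\varepsilon$. We prove a single inequality that improves both results. With $\Delta+2$ sets the factor is less than $\sqrt{\sinh\pi/\pi}<1.92$ for every $\Delta$, and less than $1.53$ for lines. For the factor $1+\varepsilon$, it suffices to keep $\Delta+\lceil 1/(2\varepsilon+\varepsilon^2)\rceil+2$ sets. For every $\Delta$ and every $\varepsilon>0$, this bound exceeds the best possible one by at most $1$. Such a core set can be extracted from $n$ sets with at most $n^2$ radius computations.

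**Keywords** Helly theorem · Jung theorem · Core set · Incomplete data · Minimum intersection radius

## 1 Introduction

When some coordinates of a data point are unknown, its possible completions form a flat. If the unknown values obey convex constraints, they form a convex subset of a flat. The dimension $\Delta$ of this set is often far smaller than the number of coordinates. A basic summary of a family $\mathcal L$ of such sets is the smallest ball that meets them all, whose radius $r(\mathcal L)$ is called the *minimum intersection radius*. We ask how many members of $\mathcal L$ are needed to certify this radius approximately.

Gao, Langberg and Schulman [4] showed that the answer can be bounded independently of the ambient dimension. Their intrinsic-dimension Helly theorem [4, Theorem 1.1] provides a subfamily $\mathcal L'$ of $\Delta+2$ sets with $r(\mathcal L)\le 2r(\mathcal L')$. With fewer sets no finite factor is possible. They also obtained the factor $1+\varepsilon$ with $O(\Delta^4/\varepsilon)$ sets [4, Theorem 1.3].

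We show that the cost of missing entries and the cost of accuracy add rather than multiply: each missing entry costs one more set. For integers $m\ge\Delta+3$ and $k\ge \Delta+2$, put

$$
\theta(\Delta,m)=\sqrt{1+\frac{m-2}{m\,(m-\Delta-2)^2}},\qquad
\gamma(\Delta,k)=\prod_{m=k+1}^{\infty}\theta(\Delta,m).
$$

**Theorem 1.1** (Intrinsic-dimension Helly–Jung theorem) *Let $k\ge\Delta+2$. Every finite family $\mathcal L$ of convex sets of dimension at most $\Delta$ in a Hilbert space has a subfamily $\mathcal L'$ of at most $k$ sets with*

$$r(\mathcal L)\le\gamma(\Delta,k)\,r(\mathcal L').$$

*The factor satisfies*

$$
\gamma(\Delta,k)<\sqrt{\frac{\sinh\pi}{\pi}}<1.92
\qquad\text{and}\qquad
\gamma(\Delta,k)\le\sqrt{1+\frac{1}{k-\Delta-1-\frac{\Delta}{k-1}}}. \tag{1}
$$

Taking $k=\Delta+2$ lowers the factor $2$ of [4] for all $\Delta$, with no increase in the number of sets. For three lines or line segments the factor is below $1.53$. With $\Delta+3$ sets it is below $1.36$ for every $\Delta$.

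The second bound in (1) is nearly exact. Theorem 3.5 shows that no factor smaller than $\sqrt{1+1/(k-\Delta-1)}$ is valid, and the two expressions differ only by the term $\Delta/(k-1)<1$ in the denominator. This pins down the size of core sets. Let $N(\Delta,\varepsilon)$ be the least $k$ such that every family as in Theorem 1.1 has a subfamily $\mathcal L'$ of at most $k$ sets with $r(\mathcal L)\le(1+\varepsilon)r(\mathcal L')$.

**Theorem 1.2** (Size of $(1+\varepsilon)$-core sets) *Let $\Delta\ge0$ and $\varepsilon>0$, and put $q=1/(2\varepsilon+\varepsilon^2)$. Then*

$$\Delta+\lceil q\rceil+1\ \le\ N(\Delta,\varepsilon)\ \le\ \Delta+\lceil q\rceil+2 .$$

*The lower bound is the exact value whenever $\lceil q\rceil-q\ge\Delta/(\Delta+\lceil q\rceil)$.*

Thus $O(\Delta^4/\varepsilon)$ is replaced by $\Delta+\frac1{2\varepsilon}+O(1)$, with an absolute constant in the last term. Within each interval $s-1<q\le s$, the exact value is determined outside a subinterval of length $\Delta/(\Delta+s)$. For fixed $\Delta$, this length tends to zero with $\varepsilon$.

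The core set can be found by greedy deletion.

**Theorem 1.3** (Finding a core set) *Let $\mathcal L$ consist of $n$ convex sets of dimension at most $\Delta$, and let $\varepsilon>0$ and $q$ be as above. Suppose that the minimum intersection radius of any subfamily can be evaluated with absolute error at most $\delta\ge0$. Then at most $n^2$ evaluations produce a subfamily $\mathcal L'$ of at most $\Delta+\lceil q\rceil+2$ sets with*

$$r(\mathcal L)\le(1+\varepsilon)\bigl(r(\mathcal L')+2n\delta\bigr).$$

In $\mathbb R^d$, and in the computational model of [4], the running time is polynomial in $n$, $d$, $\Delta$ and $\log(1/\delta)$. The algorithm of [4, Theorem 1.3] takes time $O(n^{\Delta+1}d\,\mathrm{poly}(\Delta/\varepsilon))$.

We do not determine the best factor exactly when $\Delta\ge1$. For $\Delta+2$ sets, our results place it between $\sqrt2$ and $\gamma(\Delta,\Delta+2)$.

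### 1.1 Related Work

The closest earlier work is [4], and we know of no previous improvement of its factor $2$ or of its core set bound for general $\Delta$-dimensional convex sets. Later papers treat the clustering of lines by several balls [5] and give approximation schemes for axis-parallel flats [11]. Zheng and Tan [13] give approximation algorithms for the smallest ball intersecting convex objects in high dimension. The dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1] allows convex sets of any dimension, but its error is additive and is measured against a ball that contains the local intersection points.

For points, that is, for $\Delta=0$, the problem is solved. The sharp inequalities are due to Jung [8] for pairs and to Henk [7] for larger subsets. Brandenberg and König [3] and Kerber and Sharathkumar [9] proved that $N(0,\varepsilon)=\lceil q\rceil+1$. Our theorems reduce to these known bounds when $\Delta=0$. The enlargement of pairwise intersecting balls of unequal radii was studied by Grünbaum [6].

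We use several ideas from earlier work. Deleting one object at a time and multiplying the losses is the method used for points; see [3, 7, 9], and the analysis of facets of a simplex by Bădoiu and Clarkson [2]. Choosing a common point for each subfamily that omits one set is the first step of Radon's proof of Helly's theorem [12]. Lemma 3.1 is a geometric form of the Cramér–Rao inequality. The new step handles the case in which Radon's points are affinely independent. We find a center for the simplex they span that is close to a low-dimensional convex set whenever some facet is.

### 1.2 Organization

Section 2 fixes notation. Section 3 proves Theorem 1.1 and the accompanying lower bound. Section 4 derives Theorems 1.2 and 1.3. The construction of the center of a simplex is carried out in Appendices A and B.

## 2 Preliminaries, Definitions, and Notation

Hilbert spaces are real, convex sets are nonempty, and families are finite. We write $|x|$ for the norm and $d(x,\ell)=\inf_{y\in\ell}|x-y|$. The dimension of a convex set is that of its affine hull.

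**Definition 2.1** The *minimum intersection radius* of $\mathcal L$ is $r(\mathcal L)=\inf_x\max_{\ell\in\mathcal L}d(x,\ell)$. The *slab* of width $\rho\ge0$ around a convex set $\ell$ is the convex set $S(\ell,\rho)=\{x: d(x,\ell)\le\rho\}$.

**Definition 2.2** A subfamily $\mathcal L'\subseteq\mathcal L$ is a *$(1+\varepsilon)$-core set* if $r(\mathcal L)\le(1+\varepsilon)r(\mathcal L')$.

If $\mathcal L'$ is a core set and $c$ is the center of a smallest ball meeting all of $\mathcal L$, then the ball of radius $(1+\varepsilon)r(\mathcal L')$ about $c$ meets all of $\mathcal L$. This is the form of guarantee stated in [4, Theorem 1.3]. That paper also defines *strong* core sets, for which the center must be that of $\mathcal L'$. We claim no upper bound for the strong notion.

Let $F$ be a simplex of positive dimension with vertices $x_j$, and let $T$ be the linear space parallel to its affine hull. The barycentric coordinates $b_j$ are affine functions on that hull. Denote their gradients by $g_j\in T$. Differentiating $\sum_j b_j(x)=1$ and $\sum_j b_j(x)x_j=x$ gives, for every point $p$,

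$$
\sum_j g_j=0,\qquad \sum_j\langle g_j,z\rangle\,(x_j-p)=z\quad\text{for all } z\in T. \tag{2}
$$

**Definition 2.3** The *information* of $F$ at a point $p$ of its relative interior is the positive number

$$I_F(p)=\sum_j\frac{|g_j|^2}{b_j(p)}.$$

This is the trace of the Fisher information of the distribution $(b_j(p))_j$ with respect to the parameter $p$.

The following result is used only to estimate running time.

**Lemma 2.4** [4, Lemma 2.4] *For $n$ convex sets of dimension at most $\Delta$ in $\mathbb R^d$, each given by $\mathrm{poly}(\Delta)$ convex constraints, the minimum intersection radius and center are computable to absolute precision $\delta>0$ in time $O(\sqrt n\,(d^3+d^2n)\,\mathrm{poly}(\Delta)\log(n/\delta))$.*

## 3 Intrinsic-Dimension Helly–Jung Theorem

The proof of Theorem 1.1 rests on two lemmas. The first says that if a simplex of dimension greater than $\Delta$ lies in a slab, then its points of small information lie well inside the slab.

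**Lemma 3.1** *Let $\ell$ be a convex set of dimension at most $\Delta$, and let $F\subseteq S(\ell,\rho)$ be a simplex of dimension $f>\Delta$. Every point $p$ in the relative interior of $F$ satisfies*

$$d(p,\ell)^2+\frac{(f-\Delta)^2}{I_F(p)}\le\rho^2 .$$

*Proof* Translate so that $0\in\ell$. Let $V$ be the span of $\ell$, so that $\dim V\le\Delta$, and let $P$ be the orthogonal projection onto $V^\perp$. Then

$$d(x,\ell)^2=|Px|^2+d(x-Px,\ell)^2,$$

and the last term is a convex function of $x$. Average this identity over the vertices of $F$ with weights $\pi_j=b_j(p)$. Using the variance identity for the first term and Jensen's inequality for the second, we get

$$
\rho^2\ \ge\ \sum_j\pi_j\,d(x_j,\ell)^2\ \ge\ d(p,\ell)^2+\sum_j\pi_j|P(x_j-p)|^2. \tag{3}
$$

Let $z_1,\dots,z_f$ be an orthonormal basis of $T$. Bessel's inequality, applied to each vector of an orthonormal basis of $V$, gives $\sum_a|z_a-Pz_a|^2\le\Delta$. Hence $\sum_a\langle Pz_a,z_a\rangle\ge f-\Delta$. By (2) and the Cauchy–Schwarz inequality,

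$$
\begin{aligned}
f-\Delta&\le\sum_a\sum_j\langle g_j,z_a\rangle\langle P(x_j-p),z_a\rangle
=\sum_j\langle P(x_j-p),g_j\rangle\\
&\le\Bigl(\sum_j\pi_j|P(x_j-p)|^2\Bigr)^{1/2}I_F(p)^{1/2}.
\end{aligned}
$$

Squaring and substituting in (3) proves the lemma. □

The second lemma concerns the simplex alone. Its proof appears in Appendix B.

**Lemma 3.2** *Let $F$ be a simplex with $n\ge3$ vertices, and let $F_i$ be the facet opposite the $i$th vertex. There are a point $o\in F$ and points $p_i$ in the relative interiors of the $F_i$ such that*

$$|o-p_i|^2\,I_{F_i}(p_i)\le1-\frac2n\qquad(i=1,\dots,n).$$

Together the two lemmas bound the cost of passing from $n-1$ sets to $n$ sets.

**Lemma 3.3** *Let $n\ge\Delta+3$, and let $\ell_1,\dots,\ell_n$ be convex sets of dimension at most $\Delta$. If every $n-1$ of the slabs $S(\ell_i,\rho_i)$ have a common point, then all $n$ slabs $S(\ell_i,\theta(\Delta,n)\rho_i)$ have a common point.*

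*Proof* For each $j$, choose a point $x_j$ that lies in $S(\ell_i,\rho_i)$ for all $i\ne j$.

Suppose first that $x_1,\dots,x_n$ are affinely dependent. Separating the positive and negative coefficients of a dependence gives two disjoint index sets whose points have convex hulls with a common point $o$. For each $i$, one of the two index sets omits $i$. By convexity $o\in S(\ell_i,\rho_i)$, and no enlargement is needed.

Otherwise the $x_j$ are the vertices of a simplex. Its facet $F_i$ has dimension $n-2>\Delta$ and lies in $S(\ell_i,\rho_i)$. Take $o$ and $p_i$ from Lemma 3.2, and put

$$y_i=\frac{n-\Delta-2}{\sqrt{I_{F_i}(p_i)}},\qquad \kappa=\frac{\sqrt{1-2/n}}{n-\Delta-2}.$$

Lemma 3.1 gives $d(p_i,\ell_i)^2+y_i^2\le\rho_i^2$, and Lemma 3.2 gives $|o-p_i|\le\kappa y_i$. Therefore, for every $i$,

$$d(o,\ell_i)\le d(p_i,\ell_i)+\kappa y_i\le\sqrt{1+\kappa^2}\,\rho_i=\theta(\Delta,n)\,\rho_i. \qquad\square$$

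*Proof of Theorem 1.1* Let $\mathcal M$ be a subfamily of $m\ge\Delta+3$ sets. Apply Lemma 3.3 with all widths equal to a number $\rho>\max_{\ell\in\mathcal M}r(\mathcal M\setminus\{\ell\})$, and let $\rho$ decrease to this maximum. We obtain

$$
r(\mathcal M)\le\theta(\Delta,m)\max_{\ell\in\mathcal M}r(\mathcal M\setminus\{\ell\}). \tag{4}
$$

If $|\mathcal L|\le k$, take $\mathcal L'=\mathcal L$. Otherwise start from $\mathcal L$ and repeatedly delete a set attaining the maximum in (4), until $k$ sets remain. The product of the factors incurred is at most $\gamma(\Delta,k)$.

It remains to prove (1). Put $s=k-\Delta-1\ge1$ and substitute $j=m-\Delta-2$. Then

$$
\gamma(\Delta,k)^2=\prod_{j=s}^\infty\Bigl(1+\frac{j+\Delta}{(j+\Delta+2)\,j^2}\Bigr)<\prod_{j=s}^\infty\Bigl(1+\frac1{j^2}\Bigr). \tag{5}
$$

Euler's product $\prod_{j\ge1}(1+j^{-2})=\sinh\pi/\pi$ gives the first bound.

For the second, let $\eta=\Delta/(s+\Delta)=\Delta/(k-1)$, so that $0\le\eta<1$. For $j\ge s$,

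$$
\frac{(j+\Delta+2)\,j^2}{j+\Delta}=j^2+2j-\frac{2j\Delta}{j+\Delta}\ \ge\ j^2+2j-2j\eta\ \ge\ (j-\eta)(j-\eta+2).
$$

Consequently

$$
\gamma(\Delta,k)^2\le\prod_{j=s}^\infty\frac{(j-\eta+1)^2}{(j-\eta)(j-\eta+2)}=1+\frac1{s-\eta},
$$

because the product telescopes. □

The other numerical values in the Introduction follow. By (5), $\gamma(\Delta,\Delta+3)^2<\sinh\pi/(2\pi)<1.36^2$. By (1),

$$\gamma(1,3)^2=\tfrac32\cdot\tfrac{23}{20}\cdot\tfrac{29}{27}\cdot\gamma(1,6)^2\le\tfrac32\cdot\tfrac{23}{20}\cdot\tfrac{29}{27}\cdot\tfrac{24}{19}<1.53^2 .$$

The argument also allows each record to have its own tolerance.

**Corollary 3.4** *Let $n\ge k\ge\Delta+2$, and let $\ell_1,\dots,\ell_n$ be convex sets of dimension at most $\Delta$. If every $k$ of the slabs $S(\ell_i,\rho_i)$ have a common point, then all the slabs $S(\ell_i,\gamma(\Delta,k)\rho_i)$ have a common point. In $\mathbb R^d$, the factor here and in Theorem 1.1 can be replaced by $\prod_{m=k+1}^{d+1}\theta(\Delta,m)$.*

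*Proof* Apply Lemma 3.3 to all subfamilies of size $m$, for $m=k+1,\dots,n$ in turn. In $\mathbb R^d$, any $m\ge d+2$ points are affinely dependent, so those steps need no enlargement. □

We turn to the lower bound. The construction starts from a regular simplex and adds $\Delta$ flats that every useful subfamily must contain.

**Theorem 3.5** (Near-optimality) *Let $k\ge\Delta+2$ and $0<\alpha<\sqrt{1+1/(k-\Delta-1)}$. There is a finite family $\mathcal L$ of flats of dimension at most $\Delta$ such that $r(\mathcal L)>\alpha\,r(\mathcal L')$ for every subfamily $\mathcal L'$ of at most $k$ flats.*

*Proof* Put $m=k-\Delta\ge2$. Choose an integer $M\ge m$ and a number $\sigma>0$, and let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. The family $\mathcal L$ consists of the following flats in $\mathbb R^M\times\mathbb R^\Delta$:

$$
\begin{aligned}
\ell_i&=\Bigl\{\bigl((1+\sigma\textstyle\sum_a t_a)\,e_i,\ t\bigr):t\in\mathbb R^\Delta\Bigr\} &&(1\le i\le M),\\
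\ell_a^*&=\{(0,t):t\in\mathbb R^\Delta,\ t_a=0\} &&(1\le a\le\Delta).
\end{aligned}
$$

Let $|\mathcal L'|\le k$. If $\mathcal L'$ omits some $\ell_a^*$, take $t_a=-1/\sigma$ and all other coordinates of $t$ equal to zero. The point $(0,t)$ lies on every member of $\mathcal L'$, so $r(\mathcal L')=0$.

Otherwise the indices of the flats $\ell_i\in\mathcal L'$ lie in a set $J$ of size $m$. The point $(\frac1m\sum_{i\in J}e_i,0)$ is at distance $\sqrt{1-1/m}$ from $(e_i,0)\in\ell_i$ for each $i\in J$. It is at distance $\sqrt{1/m}\le\sqrt{1-1/m}$ from the origin, which lies on every $\ell_a^*$. In both cases,

$$r(\mathcal L')\le\sqrt{1-1/m}.$$

The origin is within distance $1$ of all members of $\mathcal L$. To bound $r(\mathcal L)$ from below, it therefore suffices to consider a point $(y,z)$ within distance $\rho\le1$ of all of them. The flats $\ell_a^*$ force $|z_a|\le1$ for every $a$. The point of $\ell_i$ nearest to $(y,z)$ then has $|t_a|\le2$ for every $a$, which gives $|y-e_i|\le\rho+2\sigma\Delta$. The average of $|y-e_i|^2$ over $i$ is at least $1-1/M$. Hence

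$$r(\mathcal L)\ge\sqrt{1-1/M}-2\sigma\Delta .$$

Since $\alpha\sqrt{1-1/m}<1$, the theorem follows on taking $M$ large and $\sigma$ small. □

**Remark 3.6** The two bounds would coincide if $\theta(\Delta,m)$ in (4) could be replaced by $\theta(0,m-\Delta)$. This fails already for the four lines

$$\{(\pm(1+\sigma z),0,z):z\in\mathbb R\},\qquad\{(0,\pm(1-\sigma z),z):z\in\mathbb R\},$$

with $\sigma>0$ small. A ball of radius at most $1$ centered at height $z\ge0$ meets both lines of the first pair only if its radius is at least $1-\sigma$. The second pair gives the same bound for $z\le0$. On the other hand, at height $(1-\sqrt2)/\sigma$ three of the lines pass through $(\pm(2-\sqrt2),0)$ and $(0,\sqrt2)$, and these points are at distance $2\sqrt2-2$ from $(0,2-\sqrt2)$. All four triples of lines are congruent. So the factor in (4) must be at least $(1+\sqrt2)/2\approx1.207$, whereas $\theta(0,3)\approx1.155$. Our value is $\theta(1,4)\approx1.225$.

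## 4 $(1+\varepsilon)$-Core Sets for Convex Sets of Dimension $\le\Delta$

In this section $s=\lceil q\rceil\ge1$. Note that $(1+\varepsilon)^2=1+1/q$.

*Proof of Theorem 1.2* By (1), we have $\gamma(\Delta,k)\le1+\varepsilon$ as soon as

$$k-\Delta-1-\frac{\Delta}{k-1}\ge q.$$

For $k=\Delta+s+2$ the left side exceeds $s$, so the condition always holds. For $k=\Delta+s+1$ it reads $s-q\ge\Delta/(\Delta+s)$. Theorem 1.1 now gives both upper bounds.

For the lower bound we show that $\Delta+s$ sets do not always suffice. If $s\ge2$, then $s-1<q$ gives $1+\varepsilon<\sqrt{1+1/(s-1)}$, and Theorem 3.5 applies with $k=\Delta+s$. If $s=1$, we use the example of [4, Theorem 3.2], namely the $\Delta+2$ facets of a $(\Delta+1)$-dimensional simplex. Any $\Delta+1$ of them share a vertex, while the whole family has positive radius. □

*Proof of Theorem 1.3* Let $k=\Delta+s+2$, and start with $\mathcal M=\mathcal L$. While $|\mathcal M|>k$, evaluate $r(\mathcal M\setminus\{\ell\})$ for each $\ell\in\mathcal M$, and delete a set for which the returned value is largest. Output the final family as $\mathcal L'$. This takes at most $n^2$ evaluations.

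Let $\mathcal M_m$ be the current family when it has $m$ members. The chosen deletion is within $2\delta$ of the best one, so (4) gives

$$r(\mathcal M_m)\le\theta(\Delta,m)\bigl(r(\mathcal M_{m-1})+2\delta\bigr).$$

All the factors are at least $1$, and hence $r(\mathcal L)\le\gamma(\Delta,k)(r(\mathcal L')+2n\delta)$. We saw above that $\gamma(\Delta,k)\le1+\varepsilon$. □

With Lemma 2.4, the total time is $O(n^{5/2}(d^3+d^2n)\,\mathrm{poly}(\Delta)\log(n/\delta))$, including one further call to compute a center for $\mathcal L$. The gain is that $\Delta$ no longer appears in the exponent. For lines and fixed $\varepsilon$, the algorithm of [4, Theorem 1.2] remains faster.

## Appendix A: An Inequality for Weighted Points

The following lemma is the source of the constant $1-2/n$ in Lemma 3.2. When the points $v_i$ are collinear and $h_i$ is a nonconstant affine function of $v_i$, the matrix $E$ below is a Cauchy matrix. The lemma is an inequality counterpart of the classical formula for the sum of the entries of the inverse of such a matrix [10, Sect. 1.2.3].

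**Lemma A.1** *Let $v_1,\dots,v_n$ be points of a Hilbert space, and let $h_1,\dots,h_n$ be real numbers with $|h_i-h_j|<|v_i-v_j|^2$ for $i\ne j$. Put*

$$E_{ii}=1,\qquad E_{ij}=\frac{h_i-h_j}{|v_i-v_j|^2+h_i-h_j}\quad(i\ne j).$$

*Then all $\beta_1,\dots,\beta_n\ge0$ satisfy*

$$\sum_j\beta_j\le n\,\max_i\sum_jE_{ij}\beta_j .$$

*Proof* We use induction on $n$, the case $n=1$ being trivial. Let $\mu$ denote the maximum on the right. The hypothesis is an open condition on the $h_i$, and $\mu$ is continuous in them. After perturbing and relabeling, we may therefore assume $h_1>\dots>h_n$.

Put $G_{ii}=0$ and $G_{ij}=|v_i-v_j|^2/(h_i-h_j)$ for $i\neq j$. Then

$$E_{ij}=\frac1{1+G_{ij}},\qquad G_{ji}=-G_{ij},\qquad G_{ij}>1\ \text{ for } i<j.$$

For $i<j<l$, the triangle and Cauchy–Schwarz inequalities give

$$|v_i-v_l|^2\le\Bigl(\sqrt{G_{ij}(h_i-h_j)}+\sqrt{G_{jl}(h_j-h_l)}\Bigr)^2\le(G_{ij}+G_{jl})(h_i-h_l).$$

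That is,

$$G_{il}\le G_{ij}+G_{jl}. \tag{6}$$

We claim that

$$E_{ij}\,(1+G_{1j}-G_{1i})\le1\qquad\text{for all } i,j\ge2. \tag{7}$$

For $i=j$ this is an equality. For $i<j$ we have $E_{ij}>0$, and (6) gives $1+G_{1j}-G_{1i}\le1+G_{ij}$. For $i>j$ we have $E_{ij}<0$, and (6) gives $1+G_{1j}-G_{1i}\ge1-G_{ji}=1+G_{ij}$. In both cases, multiplying by $E_{ij}$ proves (7).

Fix $i\ge2$ and let $\lambda=1/G_{1i}\in(0,1)$. Multiplying (7) by $\lambda E_{1j}>0$ yields $E_{ij}(\lambda-E_{1j})\le\lambda E_{1j}$, or equivalently

$$E_{ij}(1-E_{1j})\le(1-\lambda)E_{ij}+\lambda E_{1j}\qquad(j\ge2).$$

For $j=1$, the expression on the right equals $(1-\lambda)/(1-G_{1i})+\lambda=0$.

Now set $\beta_j'=(1-E_{1j})\beta_j\ge0$ for $j\ge2$. For every $i\ge2$ we obtain

$$\sum_{j\ge2}E_{ij}\beta'_j\le(1-\lambda)\sum_{j\ge1}E_{ij}\beta_j+\lambda\sum_{j\ge1}E_{1j}\beta_j\le\mu .$$

By induction, $\sum_{j\ge2}\beta_j'\le(n-1)\mu$. Finally,

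$$\sum_{j\ge1}\beta_j=\sum_{j\ge2}\beta'_j+\sum_{j\ge1}E_{1j}\beta_j\le n\mu. \qquad\square$$

## Appendix B: Lemma 3.2

**Lemma 3.2.** *Let $F$ be a simplex with $n\ge3$ vertices, and let $F_i$ be the facet opposite the $i$th vertex. There are a point $o\in F$ and points $p_i$ in the relative interiors of the $F_i$ such that $|o-p_i|^2I_{F_i}(p_i)\le1-2/n$ for all $i$.*

*Proof* We describe $o$ by its distances to the facets, and take the $p_i$ to be its orthogonal projections.

*Step I: Coordinates.* Write the gradients of the barycentric coordinates of $F$ as $g_i=a_iu_i$, with $a_i>0$ and $|u_i|=1$. Put $c_{ij}=\langle u_i,u_j\rangle$. For distinct $i,j,l$, the vector $x_i-x_l$ is orthogonal to $g_j$ but not to $g_i$. Since $n\ge 3$, it follows that $|c_{ij}|<1$ for $i\ne j$. The open cone

$$\Omega=\{t\in(0,\infty)^n:\ t_j>c_{ij}t_i\text{ for all }i\ne j\}$$

therefore contains $(1,\dots,1)$. On $\Omega$ define

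$$B(t)=\sum_j a_jt_j,\qquad Q_i(t)=\sum_{j\ne i}\frac{a_j(1-c_{ij}^2)\,t_i^2}{t_j-c_{ij}t_i}.$$

These functions are continuous and homogeneous of degree one.

Suppose that $t\in\Omega$ and $B(t)=1$. Let $o\in F$ have barycentric coordinates $a_jt_j$, and put $p_i=o-t_iu_i$. Then $b_i(p_i)=0$, and $b_j(p_i)=a_j(t_j-c_{ij}t_i)>0$ for $j\ne i$. So $p_i$ lies in the relative interior of $F_i$.

The barycentric coordinates of $F_i$ are the restrictions of the $b_j$ with $j\ne i$. Their gradients within $F_i$ are $a_j(u_j-c_{ij}u_i)$, of squared norm $a_j^2(1-c_{ij}^2)$. Hence

$$|o-p_i|^2I_{F_i}(p_i)=Q_i(t).$$

It thus suffices to find $t\in\Omega$ with $B(t)=1$ and $Q_i(t)\le1-2/n$ for all $i$.

*Step II: One facet always satisfies the bound.* We show that

$$\min_iQ_i(t)\le\Bigl(1-\frac2n\Bigr)B(t)\qquad\text{for every }t\in\Omega. \tag{8}$$

Put $\beta_j=a_jt_j$, $v_j=u_j/t_j$, $h_j=|v_j|^2$ and $w_{ij}=\langle v_i,v_j\rangle$. By (2), $\sum_j\beta_jv_j=0$. For $i\ne j$,

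$$\frac{|v_i-v_j|^2+h_i-h_j}{2}=h_i-w_{ij}=\frac{t_j-c_{ij}t_i}{t_i^2\,t_j}>0 .$$

Using this for both $(i,j)$ and $(j,i)$ gives $|h_i-h_j|<|v_i-v_j|^2$. So Lemma A.1 applies, and its matrix satisfies $2E_{ij}=(h_i-h_j)/(h_i-w_{ij})$ for $i\ne j$.

Since $c_{ij}^2=w_{ij}^2/(h_ih_j)$, the $j$th term of $Q_i(t)$ equals

$$\beta_j\,\frac{h_j-w_{ij}^2/h_i}{h_i-w_{ij}}=\beta_j\Bigl(1+\frac{w_{ij}}{h_i}-2E_{ij}\Bigr).$$

The right side vanishes for $j=i$, so we may sum it over all $j$. As $\sum_j\beta_jw_{ij}=0$, we get

$$Q_i(t)=B(t)-2\sum_jE_{ij}\beta_j .$$

By Lemma A.1, the last sum is at least $B(t)/n$ for some $i$. This proves (8).

*Step III: Balancing the facets.* By homogeneity, for sufficiently small $\tau>0$ the point $(\tau,\dots,\tau)$ belongs to

$$K=\{t\in\Omega:\ B(t)\le1,\ \ t_i\ge\tau\text{ and }Q_i(t)\le1-2/n\text{ for all }i\}.$$

Fix such a $\tau$. The set $K$ is bounded. On $K$ every term of every $Q_i$ is positive and at most $1$, so

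$$t_j-c_{ij}t_i\ge a_j(1-c_{ij}^2)\tau^2>0\qquad(i\ne j).$$

Limit points of $K$ therefore lie in $\Omega$, and by continuity $K$ is compact. Let $t$ maximize $B$ on $K$.

Suppose that $B(t)<1$. By (8), some $i$ has $Q_i(t)<1-2/n$. Increase $t_i$ slightly. The point stays in $\Omega$, and the strict inequalities for $B$ and $Q_i$ persist. For $j\ne i$, the variable $t_i$ occurs in $Q_j$ only in the denominator $t_i-c_{ji}t_j$, so $Q_j$ decreases. The new point lies in $K$ and has a larger value of $B$, a contradiction.

Hence $B(t)=1$, and Step I completes the proof. □
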